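# A SHORT PROOF OF POLICY IMPROVEMENT FOR ZERO-SUM ADDITIVE REWARD AND ADDITIVE TRANSITION STOCHASTIC GAMES WITH AVERAGE PAYOFFS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bourque and Raghavan proved that their policy improvement algorithm terminates with an average optimal strategy pair in every finite two-player zero-sum stochastic game with additive rewards and additive transitions (ARAT). We give a short, self-contained proof of this theorem. It rests on one lexicographic maximum principle and uses no discounting.

*2010 Mathematics Subject Classification.* Primary: 91A15, 91A05; Secondary: 90C40.

*Key words and phrases.* Stochastic games, ARAT games, average payoff, policy iteration, maximum principle.

## 1. Preliminaries

### 1.1. Introduction

In a stochastic game, as defined by Shapley [15], two players repeatedly choose actions which determine both a payment and the law of the next state. The game is called ARAT if the payment and the law are each a sum of two terms, one controlled by each player. Raghavan, Tijs and Vrieze [14] showed that finite zero-sum ARAT games have optimal pure stationary strategies. Games of perfect information are a special case.

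A natural way to find such strategies is policy improvement. Howard [10] devised it for Markov decision processes (MDPs), and Blackwell [3] and Veinott [16] analyzed it for undiscounted payoffs. Hoffman and Karp [8] extended it to irreducible games, and Raghavan and Syed [13] treated discounted games of perfect information. For average payoffs without irreducibility, the main difficulty is that a step may leave the average payoff unchanged, so that cycling must be excluded by other means.

For games of perfect information, Cochet-Terrasson and Gaubert [6] and Akian et al. [1] prevent cycling with a nonlinear spectral projection, and their convergence proof follows the critical nodes of the intermediate MDPs. Avrachenkov et al. [2] instead compute with rational functions of the discount factor, building on Hordijk et al. [9].

Bourque and Raghavan [5] gave a different algorithm, which covers all finite zero-sum ARAT games. Their main theorem [5, Theorem 3.10] states that it terminates with an average optimal pair. Their proof, the only one we know for this algorithm, first establishes a monotonicity theorem for discounted games (the Patience Theorem) by linear programming. Three further lemmas transfer it to average payoffs. These rely on Blackwell's expansion of the discounted payoff, the existence of uniform optimal strategies in MDPs, and Veinott's improvement theorem.

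The proof below uses none of these results. We compare two strategy pairs by looking at one state, where the difference of their evaluations is lexicographically largest. This gives Lemma 2.3 in a few lines. Applying that lemma three times shows that the inner loop stops, that the outer loop stops, and that the output is optimal. The only other ingredient is the elementary linear algebra of Lemma 2.2.

Several of the ideas have earlier sources. Higher-order evaluation vectors and their lexicographic comparison are due to Veinott [16, 17] and Miller and Veinott [11]. For one player, the statement of Lemma 2.3 is a form of their improvement theorem; see Boone and Tuynman [4] for a recent order-by-order treatment. Our proof of the lemma adapts the classical maximum principle for discounted payoffs, and our termination argument follows the pattern of discounted strategy iteration, as in [7, Section 5]. Adding the two players' test quantities by means of the ARAT property is the idea behind the Patience Theorem in [5]. Our contribution is to run this argument directly in the lexicographic order, which removes the passage through discounted games.

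### 1.2. Definition of a stochastic game

A **zero-sum stochastic game** $\Gamma$ has states $S=\{1,\dots,N\}$ and finite nonempty action sets $A^1(s)$ and $A^2(s)$ for each $s\in S$. If actions $a\in A^1(s)$ and $b\in A^2(s)$ are chosen in state $s$, then player 2 pays $r(s,a,b)$ to player 1, and the next state is $s'$ with probability $p(s'\mid s,a,b)$. Thus player 1 maximizes and player 2 minimizes.

**Definition 1.1.** The game $\Gamma$ is **ARAT** if there are functions $r^1,r^2$ and nonnegative functions $p^1,p^2$ such that, for all states and actions,

$$r(s,a,b)=r^1(s,a)+r^2(s,b),\qquad p(s'\mid s,a,b)=p^1(s'\mid s,a)+p^2(s'\mid s,b).$$

We fix such a game throughout. Nothing is assumed about its recurrence structure.

### 1.3. Strategies

A **pure stationary strategy** assigns an available action to each state. Except in Section 3.2, all strategies are of this kind. We write $f,f'$ for strategies of player 1 and $g,g'$ for strategies of player 2. A pair $\pi=(f,g)$ determines a stochastic matrix $P(\pi)$ with entries $p(s'\mid s,f(s),g(s))$ and a column vector $r(\pi)$ with entries $r(s,f(s),g(s))$.

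## 2. Games with average payoffs

### 2.1. Average payoffs and average value

**Definition 2.1.** The **average payoff** of a pair $\pi$ is

$$v(\pi)=\lim_{n\to\infty}\frac1n\sum_{t=0}^{n-1}P(\pi)^t\,r(\pi).$$

A pair $(f^*,g^*)$ is **average optimal** if, componentwise,

$$v(f,g^*)\le v(f^*,g^*)\le v(f^*,g)\qquad\text{for all } f,g.$$

In that case $v(f^*,g^*)$ is the **average value** of $\Gamma$.

### 2.2. Properties of average payoffs

Our first lemma is standard. It shows that the limit above exists and constructs the vectors used by the algorithm.

**Lemma 2.2.** *Let $P$ be a stochastic $N\times N$ matrix and let $r\in\mathbb R^N$. The limit $P^*=\lim_n\frac1n\sum_{t<n}P^t$ exists. With $v=P^*r$, there are unique vectors $y,z,w\in\ker P^*$ such that*

$$(I-P)v=0,\quad (I-P)y=r-v,\quad (I-P)z=-y,\quad (I-P)w=-z.\tag{1}$$

*Proof.* The averages $\frac1n\sum_{t<n}P^t$ fix every vector of $K=\ker(I-P)$. They send a vector $(I-P)h$ of $L=\operatorname{im}(I-P)$ to $(h-P^nh)/n$, which tends to $0$. Hence $K\cap L=\{0\}$, and counting dimensions gives $\mathbb R^N=K\oplus L$. So $P^*$ exists and is the projection onto $K$ along $L$. In particular, $v\in K$ and $r-v\in L=\ker P^*$. The map $I-P$ is injective on $L$, hence a bijection of $L$, and this determines $y$, $z$ and $w$ in turn. □

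Apply the lemma to $P(\pi)$ and $r(\pi)$, and let $U(\pi)$ be the $N\times4$ matrix with columns $v,y,z,w$. The first three are the vectors so named in [5]. The fourth is used only in the proof, and the algorithm never computes it.

For a second pair $\sigma$, let $\Delta(\sigma\mid\pi)$ be the $N\times 4$ matrix with columns

$$\begin{aligned}
\Delta_1&=P(\sigma)v-v,\\
\Delta_2&=P(\sigma)y-y-v+r(\sigma),\\
\Delta_3&=P(\sigma)z-z-y,\\
\Delta_4&=P(\sigma)w-w-z,
\end{aligned}\tag{2}$$

where $v,y,z,w$ belong to $\pi$. The equations (1) say that $\Delta(\pi\mid\pi)=0$. Row $s$ of $\Delta(\sigma\mid\pi)$ depends on $\sigma$ only through the actions $a,b$ which $\sigma$ plays at $s$. We denote this row by $\delta^\pi(s,a,b)=(\delta_1,\delta_2,\delta_3,\delta_4)$.

Let $\le_{\rm lex}$ be the lexicographic order on row vectors. It is a total order, and it is preserved by addition, by multiplication by nonnegative numbers, and by deletion of final entries. For $N\times4$ matrices $X$ and $Y$, write $X\preceq_m Y$ if

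$$(X_{s1},\dots,X_{sm})\le_{\rm lex}(Y_{s1},\dots,Y_{sm})\qquad\text{for every state } s.$$

Write $X\prec_m Y$ if, in addition, this inequality is strict for some $s$. The relation $\prec_m$ is transitive and irreflexive.

**Lemma 2.3** (Maximum principle)**.** *Let $\pi,\sigma$ be strategy pairs and let $m\in\{1,2,3\}$.*

1. *If $\Delta(\sigma\mid\pi)\preceq_{m+1}0$, then $U(\sigma)\preceq_m U(\pi)$.*
2. *If moreover $\Delta(\sigma\mid\pi)\prec_m0$, then $U(\sigma)\prec_m U(\pi)$.*

*Both statements also hold with all inequalities reversed.*

*Proof.* Let $d_1,\dots,d_4$ be the columns of $U(\sigma)-U(\pi)$, and put $d_0=0$ and $P=P(\sigma)$. Subtracting $\Delta(\sigma\mid\sigma)=0$ from (2) gives

$$\Delta_j=d_{j-1}+(d_j-Pd_j),\qquad j=1,\dots,4.\tag{3}$$

Choose a state $s$ at which the row $(d_1(s),\dots,d_{m+1}(s))$ is lexicographically largest. This row is at least as large as any convex combination of the rows, so

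$$\big((d_1-Pd_1)(s),\dots,(d_{m+1}-Pd_{m+1})(s)\big)\ge_{\rm lex}0.$$

By (3) and the hypothesis,

$$\big(0,d_1(s),\dots,d_m(s)\big)\le_{\rm lex}\big(\Delta_1(s),\dots,\Delta_{m+1}(s)\big)\le_{\rm lex}0.$$

Thus $(d_1,\dots,d_m)$ is lexicographically nonpositive at $s$. By the choice of $s$, the same holds at every state. This proves part 1.

If $d_1=\dots=d_m=0$, then (3) gives $\Delta_1=\dots=\Delta_m=0$. This proves part 2. For the reversed statements, multiply (3) by $-1$. □

### 2.3. Policy improvement for games with average payoffs

Fix a pair $\pi=(f,g)$. The sets of improving actions, defined by inequalities (7)–(9) of [5], read as follows in our notation:

$$\begin{aligned}
G(s,f\mid g)&=\{a\in A^1(s):\ \delta^\pi(s,a,g(s))\text{ has }(\delta_1,\delta_2)>_{\rm lex}0\},\\
H(s,f\mid g)&=\{a\in A^1(s):\ \delta^\pi(s,a,g(s))\text{ has }\delta_1=\delta_2=0<\delta_3\},\\
G(s,g\mid f)&=\{b\in A^2(s):\ \delta^\pi(s,f(s),b)\text{ has }(\delta_1,\delta_2)<_{\rm lex}0\}.
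\end{aligned}$$

The set $G(f\mid g)$ consists of the strategies $f'\ne f$ such that $f'(s)\in G(s,f\mid g)$ whenever $f'(s)\neq f(s)$. The sets $H(f\mid g)$ and $G(g\mid f)$ are formed in the same way from $H(s,f\mid g)$ and $G(s,g\mid f)$.

A state in which no action is changed contributes a zero row to $\Delta$, and a single improving action already yields an improving strategy. The definitions therefore give the following five facts.

- **(a)** If $G(f\mid g)$ is empty, then $\Delta(f',g\mid\pi)\preceq_2 0$ for every $f'$.
- **(b)** If $G(g\mid f)$ is empty, then $\Delta(f,g'\mid\pi)\succeq_2 0$ for every $g'$.
- **(c)** If $G(f\mid g)\cup H(f\mid g)$ is empty, then $\Delta(f',g\mid\pi)\preceq_3 0$ for every $f'$.
- **(d)** If $g'\in G(g\mid f)$, then $\Delta(f,g'\mid\pi)$ is $\preceq_3 0$ and $\prec_2 0$.
- **(e)** If $f'\in G(f\mid g)\cup H(f\mid g)$, then $\Delta(f',g\mid\pi)$ is $\succeq_4 0$ and $\succ_3 0$.

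**Algorithm 1** (Bourque and Raghavan [5]).

1. Start from any pair $(f^0,g^0)$, with $k=0$.
2. If $G(f^k\mid g^k)$, $H(f^k\mid g^k)$ and $G(g^k\mid f^k)$ are all empty, return $(f^*,g^*)=(f^k,g^k)$.
3. Let $f^{k+1}$ be any strategy for which $G(f^{k+1}\mid g^k)\cup H(f^{k+1}\mid g^k)$ is empty.
4. Let $g^{k+1}$ be any element of $G(g^k\mid f^{k+1})$. If this set is empty, let $g^{k+1}=g^k$.
5. Increase $k$ by one and go to line 2.

Line 3 can be carried out by Veinott's procedure [16]: start from any $f$, and replace it by an element of $G(f\mid g^k)\cup H(f\mid g^k)$ as long as there is one. We include the finiteness of this inner loop in the theorem.

**Theorem 2.4.** *Let $\Gamma$ be a finite two-player zero-sum ARAT stochastic game. The procedure for line 3 always stops. For every initial pair and all choices in lines 3 and 4, Algorithm 1 terminates and returns an average optimal pair.*

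*Proof.* *The inner loop stops.* By (e) and Lemma 2.3 with $m=3$, each replacement of $f$ by $f'$ gives $U(f',g^k)\succ_3U(f,g^k)$. So none of the finitely many strategies of player 1 can recur.

*The outer loop stops.* Suppose that the pass with index $k$ is followed by another execution of line 3. Put

$$\pi=(f,g)=(f^{k+1},g^k),\qquad (f',g')=(f^{k+2},g^{k+1}).$$

The set $G(f\mid g)\cup H(f\mid g)$ is empty by line 3. We also have $g'\in G(g\mid f)$, since otherwise $G(g\mid f)$ would be empty and line 2 would have returned $\pi$.

By the ARAT property, $\delta^\pi(s,a,b)$ is the sum of a term depending only on $(s,a)$ and a term depending only on $(s,b)$. Since $\Delta(\pi\mid\pi)=0$, it follows that

$$\Delta(f',g'\mid\pi)=\Delta(f',g\mid\pi)+\Delta(f,g'\mid\pi).$$

By (c) and (d), this sum is $\preceq_3 0$ and $\prec_2 0$. Lemma 2.3 with $m=2$ now gives

$$U(f^{k+2},g^{k+1})\prec_2U(f^{k+1},g^k).\tag{4}$$

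So none of the finitely many strategy pairs can recur in the sequence $(f^{k+1},g^k)$.

*The output is optimal.* On termination, $G(f^*\mid g^*)$ and $G(g^*\mid f^*)$ are empty. By (a), (b) and Lemma 2.3 with $m=1$,

$$v(f,g^*)\le v(f^*,g^*)\le v(f^*,g)\qquad\text{for all }f,g.\qquad\square$$

## 3. Remarks on the algorithm

The proof of the theorem is complete and does not depend on this section.

### 3.1. Number of iterations

Player 2 never begins two passes with the same strategy. Indeed, suppose that $g^k=g^l$ for two passes $k<l$. Then (c) at the pair $(f^{l+1},g^l)$, together with Lemma 2.3 for $m=2$, gives $U(f^{k+1},g^k)\preceq_2U(f^{l+1},g^l)$. This contradicts (4). Hence line 3 is executed at most $\prod_s|A^2(s)|$ times.

### 3.2. History-dependent strategies

As in [5], Definition 2.1 allows only pure stationary deviations. The usual verification argument for MDPs (see [12, Chapter 9]) shows that the returned pair is also optimal against randomized, history-dependent ones.

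Let $v,y$ and $\delta$ belong to $(f^*,g^*)$. Each of the finitely many rows $\delta(s,a,g^*(s))$ satisfies $(\delta_1,\delta_2)\le_{\rm lex}0$. So there is an $M\geq0$ for which they all satisfy $\delta_1\le0$ and $\delta_2+M\delta_1\le0$. With $h=y+Mv$, these inequalities say that

$$\sum_{s'}p(s'\mid s,a,g^*(s))\,v(s')\le v(s),$$

$$r(s,a,g^*(s))+\sum_{s'}p(s'\mid s,a,g^*(s))\,h(s')\le v(s)+h(s).$$

Let player 1 use any strategy against $g^*$, and let $s_t$ and $r_t$ be the state and payment at time $t$. The first inequality gives $E\,v(s_t)\le v(s_0)$. The second then gives $E\,r_t\le v(s_0)+E\,h(s_t)-E\,h(s_{t+1})$. Summing over $t$,

$$\frac1n\,E\sum_{t=0}^{n-1}r_t\le v(s_0)+\frac{2\|h\|_\infty}{n}.$$

The symmetric argument gives the corresponding lower bound for $f^*$ against any strategy of player 2.

### 3.3. The role of the sets $H$

Lemma 2.3 needs $m+1$ columns of $\Delta$ to compare $m$ columns of $U$. This explains why player 1 must test three columns although player 2 tests only two. The third test cannot simply be deleted from lines 2 and 3, as the following perfect information game shows.

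State 3 is absorbing, with payment $0$. In state 1, player 1 can *stay* there or *move* to state 2, with payment $0$ in both cases. In state 2, player 2 can *exit* to state 3 with payment $-2$, or *return* to state 1 with payment $-1$. The two pairs below have $v=0$, so $\delta_1$ vanishes for all actions.

| Pair | $y$ | $\delta_2$ for player 1's other action | $\delta_2$ for player 2's other action |
|---|---|---|---|
| (move, exit) | $(-2,-2,0)$ | $0$ | $-1$ |
| (stay, return) | $(0,-1,0)$ | $-1$ | $-1$ |

At both pairs $G(f\mid g)$ is empty and player 2 switches. Without the sets $H$, line 3 would permit the algorithm to alternate between these pairs forever. With them, the first pair is excluded, because *stay* has $\delta_3=2$ there.
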